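\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Chat}{\widehat{\mathbb{C}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{The inversion-free cost of the matrix sign function is logarithmic in the degree on sets with boundedly many components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is shown that if a polynomial of degree $D$ approximates the sign function within $\eps\le 1/10$ on a compact subset of the complex plane with $m$ connected components, then an equally accurate polynomial can be evaluated with $O(m(m+\log D))$ multiplications, whatever the shape of the set. When $m$ is bounded and $D$ is minimal, this is optimal among inversion-free algorithms up to a constant factor. For two components, the optimal count is expressed, up to absolute constant factors, through the conformal length of the shortest loop separating them. The algorithm is built on the Newton--Schulz iteration, with a shift that travels along such a loop. All results are in exact arithmetic.
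\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Off the imaginary axis, $\sign(z)$ equals $1$ in the right half-plane and $-1$ in the left one. If the spectrum of a matrix $A$ avoids the axis, then $(I\pm\sign(A))/2$ are the spectral projectors of $A$ associated with the two half-planes. For this reason the matrix sign function is a standard tool for Riccati equations and invariant subspaces \cite{higham}. The imaginary axis plays no special role below, so we call \emph{sign pattern} on a compact set $K\subset\CC$ any continuous function $f:K\to\{1,-1\}$. One should think of $K$ as a region known to contain the spectrum.

The best known algorithms for $\sign(A)$ are the Pad\'e iterations of Kenney and Laub \cite{kl} and their reciprocals. Greco, Iannazzo and Poloni \cite{gip} characterized them as the iterations of least total degree for a given order of convergence. They also pointed out that least degree does not imply least cost. The distance between the two notions can be large: a generic polynomial of degree $D$ needs about $\sqrt D$ matrix products \cite{ps}, while some polynomials need only $\log_2D$. We ask where the sign function lies between these extremes.

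We are mainly concerned with \emph{inversion-free} algorithms, which use only matrix products and linear combinations. The basic one is the Newton--Schulz iteration, denoted by $\varphi_{3,0}$ in \cite{gip},
\[
 z_{k+1}=\varphi(z_k),\qquad \varphi(z)=\tfrac12 z(3-z^2).
\]
Much is known for real spectra. On $K=[-1,-\delta]\cup[\delta,1]$, the number of products needed for the error $\eps$ has order $\log(1/\delta)+\log\log(1/\eps)$, which is the order of the logarithm of the degree \cite{ckk}. Optimally scaled iterations are given in \cite{cc,polar}, and the finer asymptotics are the subject of \cite[Section 6.3]{simons}. For the inverse on a disk, logarithmic counts come from splitting the Neumann series; see \cite{sao} for recent constants. These methods depend on low-degree polynomials that map intervals into intervals, or disks into disks. On general sets, potential theory describes the degree \cite{fuchs}, and spectral projectors can be computed once a polynomial separating the spectrum is given \cite{an}. We do not know of an earlier bound on the cost, valid for all shapes, that improves on the $O(\sqrt D)$ of \cite{ps}.

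We say that a polynomial has \emph{cost} at most $k$ if it can be formed from $1$ and $x$ by $k$ products and any number of linear combinations with complex coefficients. It \emph{approximates $f$ within $\eps$} if it differs from $f$ by at most $\eps$ on $K$. Let $D(f,\eps)$ be the least degree, and $M(f,\eps)$ the least cost, of such a polynomial. The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K\subset\CC$ be a compact set with $m$ connected components, let $f$ be a nonconstant sign pattern on $K$, and let $0<\eps\le1/10$. If $D=D(f,\eps)$ is finite, then
\[
 \log_2D\ \le\ M(f,\eps)\ \le\ C\,m\,(m+\log D).
\]
\end{theorem}

Nothing is assumed about the smoothness, the sizes or the positions of the components. Thus, for bounded $m$, the least degree determines the least cost up to a constant factor.

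The algorithm behind the theorem computes signs as the monodromy of a square root. Fix $a\in K$ and consider the Newton--Schulz iteration for an inverse square root, with a shift that changes at each step:
\begin{equation}\label{eq:iter}
 Y_0=I,\qquad
 Y_j=\frac12\,Y_{j-1}\Bigl(3I-\frac{w_jI-A}{w_j-a}\,Y_{j-1}^2\Bigr).
\end{equation}
The fraction is read as $I$ when $w_j=\infty$. Let the shifts start at $\infty$, travel around a part of $K$ in small steps, and return to $\infty$. The last iterate then approximates a square root of $I$, and this root has opposite signs on the two sides of the path.

The size of the steps is measured in the metric $\sigma(w)|dw|$ of Ferrand \cite{ferrand}, where
\[
 \sigma(w)=\max_{a,b\in K}\Bigl|\frac1{w-a}-\frac1{w-b}\Bigr|
 =\max_{a,b\in K}\frac{|a-b|}{|w-a|\,|w-b|}
\]
and $K$ has at least two points. Let $\Chat=\CC\cup\{\infty\}$, and let $\Omega$ be the component of $\Chat\setminus K$ containing $\infty$. The metric is continuous and positive on $\Omega$; in the coordinate $1/w$, its density at $\infty$ is $\diam K$. Lengths of curves always refer to this metric. For a closed piecewise smooth curve $\gamma$ in $\Omega$ and $a,b\in K$, the number
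\[
 n_\gamma(a,b)=\frac1{2\pi i}\int_\gamma\Bigl(\frac1{w-a}-\frac1{w-b}\Bigr)dw
\]
is an integer. We call $\gamma$ a \emph{loop} if it starts and ends at $\infty$, and we say that it \emph{splits} $K$ if $n_\gamma(a,b)$ is odd for some $a,b\in K$. Let $\Lambda(K)$ be the infimum of the lengths of the loops that split $K$. Clearly $2\pi\le\Lambda(K)\le\infty$. We write $X\asymp Y$ when $X/Y$ lies between two positive absolute constants.

\begin{theorem}\label{thm:length}
Let $K\subset\CC$ be a compact set with at least two points.
\begin{enumerate}
\item[\emph{(i)}] Let $D_*$ and $M_*$ be the least values of $D(f,1/10)$ and $M(f,1/10)$ over all nonconstant sign patterns $f$ on $K$. Then, with infinite values allowed,
\[
 \log_2D_*\le M_*\le12\Lambda(K)+6,\qquad \Lambda(K)\le16\log D_*+38.
\]
\item[\emph{(ii)}] Suppose that $K$ has exactly two components, the larger of diameter $\beta\diam K>0$, and that $\Lambda(K)$ is finite. If $f$ is a nonconstant sign pattern on $K$ and $0<\eps\le1/10$, then
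\[
 M(f,\eps)+1\ \asymp\ \Lambda(K)+\log\Bigl(1+\frac{\log(1/\eps)}{\log(11/\beta)}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (i) holds for any number of components. It concerns the basic step of spectral divide and conquer, in which any nontrivial projector will do. For instance, a set of $n\ge2$ points has $D_*<n$, so it can always be split with $O(\log n)$ products.

Part (ii) reduces the cost to the estimate of a length. Let $0<\delta\le1/2$, $0<\theta\le\pi/2$ and $K=E\cup(-E)$. For each of the following sets we obtain $M(\sign,\eps)+1\asymp\Lambda(K)+\log\log(1/\eps)$, with
\begin{equation}\label{eq:examples}
\begin{aligned}
 \Lambda(K)&\asymp\theta^{-1}\log(1/\delta)&&\text{if }E=\{\delta\le|z|\le1,\ |\arg z|\le\pi/2-\theta\},\\
 \Lambda(K)&\asymp\delta^{-1/2}&&\text{if }E=\{|z-1|\le1-\delta\},\\
 \Lambda(K)&\asymp\delta^{-1}&&\text{if }E=\{|z|\le1,\ \re z\ge\delta\}.
\end{aligned}
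\end{equation}
The known case of real spectra is the first line with $\theta=\pi/2$.

Theorem~\ref{thm:main} carries over to two related matrix functions.

\begin{corollary}\label{cor:inverse}
Let $K\subset\CC\setminus\{0\}$ be a compact set with $m$ components, and let $g(x)$ be either $x^{-1}$ or a continuous branch of $x^{-1/2}$ on $K$. If a polynomial of degree $D$ approximates $g$ on $K$ with relative error at most $\eps$, where $0<\eps\le1/10$, then so does a polynomial of cost $O(m(m+\log(D+1)))$. The implied constant is absolute.
\end{corollary}

Neither restriction in Theorem~\ref{thm:main} can be dropped: some dependence on $m$ is necessary, and the cost is no longer logarithmic in the degree if inversions are allowed. A \emph{rational program} uses products, quotients and linear combinations, and never divides by zero on $K$.

\begin{theorem}\label{thm:limits}
There is $c>0$ such that, for all large $n$, each of the following classes contains a sign pattern that no rational program with fewer than $cn^{1/3}$ products and quotients approximates within $1/10$:
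\begin{enumerate}
\item[\emph{(i)}] patterns on sets of $n$ points, for which $D(f,\eps)<n$;
\item[\emph{(ii)}] patterns on sets with two components that are approximated within $1/10$ by a rational function of degree at most $234n$.
\end{enumerate}
\end{theorem}

Several ingredients of the proofs are classical. Moving a singularity in small steps is Runge's pole shifting. Newton's iteration with a moving shift is used for matrix inversion in \cite{pkrk}, and Shub \cite{shub} bounded the number of steps of a homotopy method by a length in a condition metric. The counting argument for Theorem~\ref{thm:limits} is that of \cite{gj}. The main new step is the last inequality in Theorem~\ref{thm:length}(i): if any polynomial of moderate degree splits $K$, then a short loop splits $K$.

A few remarks relate the scalar statements to matrices. Suppose that $\|g(A)\|\le\kappa\max_K|g|$ for all $g$ analytic near $K$. This holds with $\kappa=1$ for a normal matrix with spectrum in $K$, and with $\kappa$ equal to the condition number of an eigenvector basis for a diagonalizable one. A scalar error $\eps$ then gives an error at most $\kappa\eps$ in norm. In the other direction, a compactness argument shows that $D(f,\eps)$ is attained on a finite subset of $K$. Hence the lower bounds hold for a single diagonal matrix, even if the coefficients of the algorithm may depend on that matrix. Our programs use a bounded number of additions and scalings per step, so Theorem~\ref{thm:main} also holds when all arithmetic operations are counted. We do not optimize the constants or the dependence on $m$, and we make no claim about rounding errors.

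We finally recall two results that will be used. Koebe's theorem \cite[Corollary 1.4]{pommerenke} implies that if $g$ is analytic, injective and nonvanishing in the unit disk, then
\begin{equation}\label{eq:koebe}
 \Bigl|\frac{g'(\zeta)}{g(\zeta)}\Bigr|\le\frac4{1-|\zeta|^2}.
\end{equation}
Warren's theorem \cite[Theorem 3]{warren} states that $n$ real polynomials of degree at most $d$ in $v\le n$ variables produce at most $(4edn/v)^v$ sign vectors in $\{1,-1\}^n$. We write $\|q\|_X$ for the maximum of $|q|$ on $X$, and $\log$ for the natural logarithm.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:length}}

The proof goes through four lemmas. The first shows that a short loop gives a cheap polynomial, and the second will show that a polynomial of low degree gives a short loop. The third controls a polynomial near $K$, and the fourth produces one very accurate splitting. Theorem~\ref{thm:main} then follows by splitting $K$ repeatedly.

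The function $\varphi$ is odd and satisfies
\begin{equation}\label{eq:ns}
 1-\varphi(z)=\tfrac12(1-z)^2(2+z).
\end{equation}
Hence, if $y$ approximates a sign pattern within $\tau\le1$, then $\varphi(y)$ approximates it within $2\tau^2$, at the price of two products. If $\tau\le1/4$, the error after $j$ such steps is at most
\begin{equation}\label{eq:nsj}
 (2\tau)^{2^j}\le\tau^{2^{j-1}}.
\end{equation}

\begin{lemma}\label{lem:track}
Let $\gamma$ be a loop of length $L$ and let $a\in K$. The sign pattern $(-1)^{n_\gamma(x,a)}$ is approximated within $1/10$ by a polynomial of cost at most $3\lceil4L\rceil$. If $\gamma$ splits $K$, this pattern is nonconstant.
\end{lemma}
\noindent{\em Proof.}
The function $n_\gamma(x,a)$ is continuous in $x\in K$, and $n_\gamma(x,a)-n_\gamma(x',a)=n_\gamma(x,x')$. This proves the last assertion.

Cut $\gamma$ into $k=\lceil4L\rceil$ arcs of length at most $1/4$, with endpoints $w_0=\infty,w_1,\dots,w_k=\infty$. Let $y_j(x)$ be the polynomials generated by \eqref{eq:iter}, each step of which takes three products. For $x\in K$, let $\lambda_j$ be the integral of $dw/(w-x)-dw/(w-a)$ over the first $j$ arcs. Then
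\[
 e^{\lambda_j}=\frac{w_j-x}{w_j-a},\qquad |\lambda_j-\lambda_{j-1}|\le\frac14,\qquad \lambda_k=2\pi i\,n_\gamma(x,a).
\]
The numbers $z_j=y_j(x)e^{\lambda_j/2}$ satisfy $z_0=1$ and
\[
 z_j=\varphi(u_j),\qquad u_j=z_{j-1}e^{(\lambda_j-\lambda_{j-1})/2}.
\]
If $|z_{j-1}-1|\le1/10$, then $|u_j-1|\le1.1\,e^{1/8}-1<0.247$, and \eqref{eq:ns} gives $|z_j-1|\le\frac12(0.247)^2(3.247)<1/10$. By induction $|z_k-1|\le1/10$. Since $e^{\lambda_k/2}=(-1)^{n_\gamma(x,a)}$, the polynomial $y_k$ is as required.
\hfill$\square$\bigskip

The next lemma says that, if no short loop splits $K$, then polynomials of low degree cannot distinguish $K$ from a connected set.

\begin{lemma}\label{lem:norming}
Let $n\ge1$ and suppose that $\Lambda(K)>16\log n+26$. Then there is a connected compact set $K^*\subset\CC$ containing $K$ such that
\[
 \|q\|_{K^*}\le2\|q\|_K
\]
for every polynomial $q$ of degree at most $n$.
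\end{lemma}
\noindent{\em Proof.}
Put $\eta=1/(16n^2)$ and $R=2\log(2/\eta^2)$, so that $2R+1\le16\log n+26$. For $w\in\Omega$, let $\rho(w)$ be the infimum of the lengths of the paths from $\infty$ to $w$ in $\Omega$. The ball $B=\{w\in\Omega:\rho(w)<R\}$ is open and connected. Its complement $X=\Chat\setminus B$ is a compact subset of $\CC$ containing $K$.

a) \emph{The set $K$ lies in one component of $X$.} Suppose that $a,b\in K$ lie in different components. Then $X$ is a disjoint union of compact sets $X_1\ni a$ and $X_2\ni b$. There is a finite family of closed polygons in $\CC\setminus X\subset B$ whose total winding number is $1$ on $X_1$ and $0$ on $X_2$ \cite[Theorem 13.5]{rudin}. For one of these polygons, say $\Gamma$, the number $n_\Gamma(a,b)$ is odd.

Cut $\Gamma$ into arcs of length at most $1$, and join each cutting point to $\infty$ by a path of length less than $R$. Each arc, together with the paths at its two ends, forms a loop of length less than $2R+1$. The numbers $n_\gamma(a,b)$ of these loops add up to $n_\Gamma(a,b)$, so one of them is odd. This contradicts the assumption on $\Lambda(K)$.

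Let $K^*$ be the component of $X$ containing $K$, and let $U=\Chat\setminus K^*$. A component of $U$ not containing $B$ would be a connected subset of $X$ whose closure meets $K^*$, which is impossible by the maximality of $K^*$. So $U$ is connected, and therefore it is a simply connected subdomain of $\Omega$. Also, a point of $K^*$ outside the closure of $B$ is interior to $K^*$. Since the closure of $B$ is contained in $\Omega\cup K$, we get
\begin{equation}\label{eq:boundary}
 z\in\partial K^*\setminus K\quad\Longrightarrow\quad z\in\Omega\ \text{ and }\ \rho(z)\ge R.
\end{equation}

b) \emph{A bound for $q$ where $\rho$ is large.} We may assume that $\|q\|_{K^*}=1$. Let $\Psi$ map the unit disk conformally onto $U$, with $\Psi(0)=\infty$. For distinct $a,b\in K$, inequality \eqref{eq:koebe} applies to $g=(\Psi-a)/(\Psi-b)$. Taking the maximum over $a$ and $b$ gives $\sigma(\Psi(\zeta))|\Psi'(\zeta)|\le4/(1-|\zeta|^2)$. Integration along a radius yields
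\[
 \rho(\Psi(\zeta))\le2\log\frac{1+|\zeta|}{1-|\zeta|}\le2\log\frac2{1-|\zeta|}.
\]
Moreover $\zeta^nq(\Psi(\zeta))$ is analytic in the disk, and the maximum principle gives $|q(\Psi(\zeta))|\le|\zeta|^{-n}$. Consequently
\begin{equation}\label{eq:deep}
 w\in\Omega,\quad\rho(w)\ge2\log(2/\eta)\quad\Longrightarrow\quad|q(w)|\le(1-\eta)^{-n}.
\end{equation}
Indeed, such a point either belongs to $K^*$ or equals $\Psi(\zeta)$ with $|\zeta|\ge1-\eta$.

c) \emph{Conclusion.} Choose $z\in\partial K^*$ with $|q(z)|=1$. If $z\in K$ there is nothing to prove, so assume that $d=\dist(z,K)>0$. By \eqref{eq:boundary}, the open disk with center $z$ and radius $d$ lies in $\Omega$. Let $|w-z|=(1-\eta)d$. Since $\sigma\le2/\dist(\cdot,K)$, the segment from $z$ to $w$ has length at most
\[
 \int_0^{(1-\eta)d}\frac{2\,ds}{d-s}=2\log(1/\eta).
\]
Hence $\rho(w)\ge R-2\log(1/\eta)=2\log(2/\eta)$, and \eqref{eq:deep} applies to $w$.

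Write $q(z+dt)=\sum_{j=0}^nc_jt^j$, where $|c_0|=1$. Parseval's identity on the circle $|t|=1-\eta$ gives
\[
 1+(1-\eta)^{2n}\sum_{j=1}^n|c_j|^2\le(1-\eta)^{-2n}.
\]
With $s=2n\eta=1/(8n)$ we have $(1-\eta)^{2n}\ge1-s$. By the Cauchy--Schwarz inequality,
\[
 \Bigl(\sum_{j=1}^n|c_j|\Bigr)^2\le n\sum_{j=1}^n|c_j|^2\le\frac{ns}{(1-s)^2}\le\frac8{49}<\frac14.
\]
Thus $|q|\ge1/2$ on the whole circle $|w-z|=d$. This circle meets $K$, so $\|q\|_K\ge1/2$.
\hfill$\square$\bigskip

An affine change of variable does not affect degrees, costs or $\Lambda(K)$. In the next two lemmas we assume that $\diam K=1$, that $K$ has $m$ components, and that the largest diameter of a component is $\beta>0$.

\begin{lemma}\label{lem:growth}
Let a polynomial $p$ of degree at most $D$ approximate a nonconstant sign pattern $f$ within $\eps\le1/10$, and put $\eta=\frac12(\beta/11)^D$. Then $\eps\ge(\beta/11)^D$, and
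\[
 |p(w)-f(x)|\le2\eps\qquad\text{whenever }x\in K\text{ and }|w-x|\le\eta.
\]
\end{lemma}
\noindent{\em Proof.}
Let $J$ be a component of diameter $\beta$. We may assume that $f=1$ on $J$. Since $J$ is connected, it contains points $x_0,\dots,x_D$ with $|x_j-x_0|=j\beta/D$, so that $|x_i-x_j|\ge|i-j|\beta/D$. If $\dist(w,K)\le1$, then $|w-x_j|\le2$ for all $j$, and Lagrange's formula for $p-1$ gives
\[
 |p(w)-1|\le\eps\sum_{j=0}^D\frac{(2D/\beta)^D}{j!\,(D-j)!}=\eps\,\frac{(4D/\beta)^D}{D!}\le\eps\,(11/\beta)^D.
\]
At a point of $K$ where $f=-1$ the left-hand side exceeds $1$, which proves the first claim. By Cauchy's estimate, $|p'(w)|\le2\eps(11/\beta)^D=\eps/\eta$ when $\dist(w,K)\le1/2$, which proves the second.
\hfill$\square$\bigskip

\begin{lemma}\label{lem:split}
Suppose that $\Lambda(K)$ is finite and let $0<\xi<1$. Some nonconstant sign pattern on $K$ is approximated within $\xi$ by a polynomial of cost
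\[
 O\Bigl(m+\Lambda(K)+\log\Bigl(1+\frac{\log(1/\xi)}{\log(11/\beta)}\Bigr)\Bigr),
\]
where the implied constant is absolute.
\end{lemma}
\noindent{\em Proof.}
We first approximate a nonconstant pattern, at cost $O(m+\Lambda(K))$, within some $\tau\le1/10$ such that
\begin{equation}\label{eq:start}
 \log(11/\beta)=O\bigl(m^2\log(1/\tau)\bigr).
\end{equation}

a) $\beta\ge(4m)^{-2m-4}$. Lemma~\ref{lem:track} gives $\tau=1/10$, and \eqref{eq:start} holds.

b) $\beta<(4m)^{-2m-4}$. Choose $a\in K$ at distance $1$ from another point of $K$. The function $|x-a|$ maps $K$ onto a union of $m$ intervals of length at most $\beta\le1/(2m)$, and this union contains $0$ and $1$. It therefore misses an open subinterval of $[0,1]$ of length $1/(2m)$. So there is a circle $\Gamma$ with center $a$ and radius at most $1$ that has points of $K$ on both sides and has distance at least $1/(4m)$ from $K$.

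Pick a point $x_j$ in each component and set $\omega(x)=\prod_{j=1}^m(x-x_j)$. Then $|\omega|\le\beta$ on $K$ and $|\omega|\ge(4m)^{-m}$ on $\Gamma$. The function
\[
 \chi(x)=\frac1{2\pi i}\int_\Gamma\Bigl(1-\frac{\omega(x)}{\omega(w)}\Bigr)\frac{dw}{w-x}
\]
is a polynomial of degree less than $m$, hence of cost at most $m$. On $K$ it differs from the characteristic function of the interior of $\Gamma$ by at most $\beta(4m)^{m+1}\le\sqrt\beta/2$. Thus $2\chi-1$ approximates a nonconstant pattern within $\tau=\sqrt\beta$, and \eqref{eq:start} holds.

In both cases we now apply $\varphi$ repeatedly. By \eqref{eq:nsj}, the error after $j$ steps is at most $\xi$ as soon as $2^{j-1}\ge\log(1/\xi)/\log(1/\tau)$. The bound on the cost follows from \eqref{eq:start}.
\hfill$\square$\bigskip

\noindent{\em Proof of Theorem~\ref{thm:length}.}
A product at most doubles the largest available degree, so
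\begin{equation}\label{eq:degree}
 \log_2D(f,\eps)\le M(f,\eps).
\end{equation}

(i) The first inequality follows from \eqref{eq:degree}. The second follows from Lemma~\ref{lem:track}, applied to a splitting loop of length less than $\Lambda(K)+1/4$. For the third, let $p$ have degree $D_*<\infty$ and approximate a nonconstant pattern within $1/10$. The polynomial $q=p^2-1$ has degree $n=2D_*$ and $\|q\|_K\le0.21$. Suppose that $\Lambda(K)>16\log D_*+38$. Then Lemma~\ref{lem:norming} applies and gives a connected set $K^*\supset K$ with $\|q\|_{K^*}\le0.42$. But $\re p$ takes both signs on $K$, so it vanishes at some point of $K^*$. At that point $q\le-1$, a contradiction.

(ii) The only nonconstant patterns on $K$ are $f$ and $-f$. The upper bound is therefore Lemma~\ref{lem:split} with $m=2$ and $\xi=\eps$; additive constants are absorbed by $\Lambda(K)\ge2\pi$. For the lower bound, let $D=D(f,\eps)$. Part (i) gives $\Lambda(K)\le16\log D+38$, and Lemma~\ref{lem:growth} gives $\log(1/\eps)/\log(11/\beta)\le D$. We conclude by \eqref{eq:degree}.
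\hfill$\square$\bigskip

\noindent{\em Proof of Theorem~\ref{thm:main}.}
The lower bound is \eqref{eq:degree}. For the upper bound, fix $\eps\le1/10$. We prove the following claim by induction on $m$, with a sufficiently large absolute constant $C_1$. If $K$ has at most $m$ components, $D\ge1$, and a polynomial $p$ of degree at most $D$ approximates a sign pattern $f$ on $K$ within $\eps$, then
\begin{equation}\label{eq:induction}
 M(f,\eps)\le C_1(m-1)(2m+\log D).
\end{equation}
A constant pattern has cost zero, which covers $m=1$. We may thus assume that $K$ has exactly $m\ge2$ components, that $\diam K=1$, and that $f$ is nonconstant. If all the components are points, interpolation gives $M(f,\eps)\le m$. Otherwise let $\beta>0$ be as above, and put
\[
 \eta=\tfrac12(\beta/11)^D,\qquad\xi=(\beta/33)^D.
\]
Then $\xi\le\eta$, and $\xi\le\eps/3$ by Lemma~\ref{lem:growth}.

By Theorem~\ref{thm:length}(i), $\Lambda(K)\le16\log D+38$. Also $\log(1/\xi)\le2D\log(11/\beta)$. So Lemma~\ref{lem:split} provides a partition of $K$ into nonempty compact sets $K_1$ and $K_2$, and a polynomial $\chi$ of cost $O(m+\log D)$, such that
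\[
 |\chi-1|\le\xi\ \text{ on }K_1,\qquad|\chi|\le\xi\ \text{ on }K_2.
\]
This partition need not be related to $f$. If $K_i$ has $m_i$ components, then $m_1+m_2=m$.

Let $\widetilde K_i$ be the closed $\eta$-neighborhood of $K_i$. It has at most $m_i\le m-1$ components. By Lemma~\ref{lem:growth}, $f_i=\sign(p)$ is a sign pattern on $\widetilde K_i$ that $p$ approximates within $2\eps$, and $f_i(w)=f(x)$ whenever $x\in K_i$ and $|w-x|\le\eta$. Hence $\varphi(p)$, which has degree at most $3D$, approximates $f_i$ within $8\eps^2\le\eps$. By the inductive hypothesis, $f_i$ is approximated within $\eps$ on $\widetilde K_i$ by a polynomial $p_i$ of cost at most
\[
 C_1(m_i-1)(2m_i+\log(3D))\le C_1(m_i-1)(2m+\log D).
\]

The polynomial $p_1$ may be very large on $K_2$, and $p_2$ on $K_1$, so we modify their arguments. Choose $a_i\in K_i$ and set
\[
 u_1(x)=a_1+\chi(x)(x-a_1),\qquad u_2(x)=a_2+(1-\chi(x))(x-a_2).
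\]
If $x\in K_i$, then $|u_i(x)-x|\le\xi$. If $x\in K\setminus K_i$, then $|u_i(x)-a_i|\le\xi$. Thus $u_i$ maps all of $K$ into $\widetilde K_i$. The polynomial $v_i=p_i(u_i)$ therefore satisfies $|v_i|\le1+\eps$ on $K$ and $|v_i-f|\le\eps$ on $K_i$. Let
\[
 v=v_1+(1-\chi)(v_2-v_1)=v_2+\chi(v_1-v_2).
\]
Using the first expression on $K_1$ and the second on $K_2$, we find that $|v-f|\le\eps+2(1+\eps)\xi\le2\eps$ on $K$. So $\varphi(v)$ approximates $f$ within $\eps$.

Besides the evaluation of $\chi$, $p_1$ and $p_2$, we have used five products. The total cost is at most
\[
 C_1(m-2)(2m+\log D)+O(m+\log D),
\]
where the implied constant does not depend on $C_1$. This proves \eqref{eq:induction} when $C_1$ is large enough.
\hfill$\square$\bigskip

\noindent{\em Proof of Corollary~\ref{cor:inverse}.}
Let $p$ be the given polynomial.

a) $g(x)=x^{-1}$. Let $f=1$ on $K$ and $f(0)=-1$. On $K\cup\{0\}$, the polynomial $1-2(1-xp(x))^2$ approximates $f$ within $2\eps^2\le\eps$. By Theorem~\ref{thm:main}, some polynomial $y$ of cost $O(m(m+\log(D+1)))$ approximates $f$ within $\eps$. For a polynomial $u$, write $\Delta u=(u(x)-u(0))/x$. Then $\frac12\Delta y$ approximates $x^{-1}$ on $K$ with relative error at most $\eps$. The rule $\Delta(uv)=v\,\Delta u+u(0)\,\Delta v$ shows that $\Delta y$ costs at most twice as much as $y$.

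b) $g(x)=x^{-1/2}$. Let $E$ be the image of $K$ under $1/g$. The sets $E$ and $-E$ are disjoint and have $m$ components each. Let $f=\pm1$ on $\pm E$. Then $zp(z^2)$ approximates $f$ within $\eps$, and by Theorem~\ref{thm:main} so does a polynomial $y(z)$ of cost $O(m(m+\log(D+1)))$. Represent each intermediate result in the evaluation of $y$ as $u(x)+zv(x)$, with $x=z^2$. A product of two such expressions takes at most five products of polynomials in $x$. For the final result, $zv(z^2)=(y(z)-y(-z))/2$ is within $\eps$ of $1$ on $E$. So $v$ approximates $g$ with relative error at most $\eps$.
\hfill$\square$\bigskip

It remains to justify \eqref{eq:examples}. In the three cases $\beta\ge1/4$, so the last term in Theorem~\ref{thm:length}(ii) has order $\log\log(1/\eps)$.

For the upper bounds, take the imaginary axis as the loop. Its part with $|t|\ge3$ has bounded length, because there $\sigma(it)\le4/(|t|-2)^2$. For $|t|\le3$ we use $\sigma(it)\le2/\dist(it,E)$. In the three cases, this distance is at least a constant multiple of $\theta\max(|t|,\delta)$, $\delta+t^2$ and $\delta$, respectively. Integration gives the stated orders.

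For the lower bounds, let $\delta\le r\le1$ and let $a_r$ be the point of $E$ of modulus $r$ with the largest argument. A splitting loop $\gamma$ must meet the arc of the circle $|w|=r$ that joins $a_r$ to $-\overline{a_r}$ through $ir$, since otherwise $n_\gamma$ would vanish on $E\times(-E)$. This arc is at most a half circle, so on it $\sigma\ge1/(2\re a_r)$. Since $|dw|\ge\bigl|d|w|\bigr|$, the length of $\gamma$ is at least
\[
 \int_\delta^1\frac{dr}{2\re a_r}.
\]
In the three cases $\re a_r$ equals $r\sin\theta$, $(r^2+2\delta-\delta^2)/2$ and $\delta$, which gives the matching bounds.

\section{Proof of Theorem \ref{thm:limits}}

We first find a pattern on the $n$th roots of unity that is expensive for rational programs. Then we extend it to two connected sets on which it has a rational approximation of degree $O(n)$. Let $x_j=e^{2\pi ij/n}$ for $j=1,\dots,n$.

(i) A rational program with at most $k$ products and quotients can be written as $g_l=\ell_l\ell_l'/\ell_l''$ for $l=1,\dots,k$, followed by a final linear combination. Here $\ell_l,\ell_l',\ell_l''$ are linear combinations of $1,x,g_1,\dots,g_{l-1}$. The coefficients amount to $v=O(k^2)$ real parameters.

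Fix $x$. By induction, $1,x,g_1,\dots,g_l$ can be written over a common denominator, with numerators and denominator that are polynomials of degree at most $2^{l+1}-2$ in the coefficients. At each step the denominator is multiplied by the numerator of $\ell_l''$, so it does not vanish unless the program divides by zero. Hence the output at $x_j$ is $P_j/Q_j$, and its real part has the sign of $\re(P_j\overline{Q_j})$. This is a real polynomial of degree at most $2^{k+2}$ in the $v$ parameters.

Suppose that every pattern on $\{x_1,\dots,x_n\}$ is approximated within $1/10$ by such a program. By Warren's theorem, either $v>n$ or $2^n\le(4e\,2^{k+2}n)^v$. In both cases $n=O(k^2(k+\log n))$. So, for a suitable $c>0$ and all large $n$, some pattern $x_j\mapsto b_j$ needs at least $cn^{1/3}$ operations.

(ii) Let $r=e^{1/(12n)}$. Let $E$ be the union of the circle $|z|=r$ and the segments $[x_j,rx_j]$ with $b_j=1$. Let $F$ be the union of the circle $|z|=1/r$ and the segments $[x_j/r,x_j]$ with $b_j=-1$. These sets are compact, connected and disjoint. The pattern $f$ equal to $1$ on $E$ and to $-1$ on $F$ extends the pattern of part (i), so it needs at least $cn^{1/3}$ operations.

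To approximate $f$, we use the Fej\'er kernel:
\[
 \Phi(z)=\frac1{n^2}\Bigl(\sum_{l=0}^{n-1}z^l\Bigr)\Bigl(\sum_{l=0}^{n-1}z^{-l}\Bigr),\qquad T(z)=\sum_{j=1}^nb_j\Phi(z/x_j).
\]
We have $T(x_j)=b_j$. On the unit circle the functions $\Phi(z/x_j)$ are nonnegative and add up to $1$, so $|T|\le1$ there. The maximum principle then gives $|T(e^{\zeta/n})|\le e^{|\re\zeta|}$. By Cauchy's estimate, the derivative of $T(e^{\zeta/n})$ has modulus at most $e^{13/12}<3$ for $|\re\zeta|\le1/12$. Hence $|T-b_j|\le1/4$ on the segment ending at $x_j$.

The function $h(z)=z^{12n}(1+T(z)/4)$ is a polynomial of degree less than $13n$. On the segments of $E$ we have $|h|\ge19/16$, and on those of $F$ we have $|h|\le13/16$. On the outer circle $|h|\ge e(1-e^{1/12}/4)>19/16$, and on the inner circle $|h|\le(1+e^{1/12}/4)/e<13/16$. Since $(16/13)^{18}>(19/16)^{18}>21$, the rational function
\[
 \frac{h(z)^{18}-1}{h(z)^{18}+1}
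\]
approximates $f$ within $2/(21-1)=1/10$. Its degree is at most $234n$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{simons} N. Amsel et al., Linear systems and eigenvalue problems: open questions from a Simons workshop, arXiv:2602.05394, 2026.

\bibitem{polar} N. Amsel, D. Persson, C. Musco, R. M. Gower, The Polar Express: optimal matrix sign methods and their application to the Muon algorithm, arXiv:2505.16932, 2025.

\bibitem{an} D. Apetrei, O. Nevanlinna, Multicentric calculus and the Riesz projection, J. Numer. Anal. Approx. Theory 44 (2015) 127--145.

\bibitem{cc} J. Chen, E. Chow, A stable scaling of Newton--Schulz for improving the sign function computation of a Hermitian matrix, Preprint ANL/MCS-P5059-0114, Argonne National Laboratory, 2014.

\bibitem{ckk} J. H. Cheon, D. Kim, D. Kim, Efficient homomorphic comparison methods with optimal complexity, in: Advances in Cryptology, ASIACRYPT 2020, Springer, 2020, pp. 221--256.

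\bibitem{ferrand} J. Ferrand, A characterization of quasiconformal mappings by the behaviour of a function of three points, in: Complex Analysis, Joensuu 1987, Lecture Notes in Math. 1351, Springer, 1988, pp. 110--123.

\bibitem{fuchs} W. H. J. Fuchs, On the degree of Chebyshev approximation on sets with several components, Izv. Akad. Nauk Armyan. SSR Ser. Mat. 13 (1978) 396--404.

\bibitem{gj} P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995) 131--148.

\bibitem{gip} F. Greco, B. Iannazzo, F. Poloni, The Pad\'e iterations for the matrix sign function and their reciprocals are optimal, Linear Algebra Appl. 436 (2012) 472--477.

\bibitem{higham} N. J. Higham, Functions of Matrices: Theory and Computation, SIAM, Philadelphia, 2008.

\bibitem{kl} C. Kenney, A. J. Laub, Rational iterative methods for the matrix sign function, SIAM J. Matrix Anal. Appl. 12 (1991) 273--291.

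\bibitem{pkrk} V. Y. Pan, M. Kunin, R. E. Rosholt, H. Kodal, Homotopic residual correction processes, Math. Comp. 75 (2006) 345--368.

\bibitem{ps} M. S. Paterson, L. J. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, SIAM J. Comput. 2 (1973) 60--66.

\bibitem{pommerenke} Ch. Pommerenke, Boundary Behaviour of Conformal Maps, Springer, Berlin, 1992.

\bibitem{rudin} W. Rudin, Real and Complex Analysis, third ed., McGraw-Hill, New York, 1987.

\bibitem{sao} P. Sao, Fast evaluation of truncated Neumann series by low-product radix kernels, arXiv:2602.11843, 2026.

\bibitem{shub} M. Shub, Complexity of Bezout's theorem VI: geodesics in the condition (number) metric, Found. Comput. Math. 9 (2009) 171--178.

\bibitem{warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167--178.

\end{thebibliography}

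\end{document}
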